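# When Robust Kernel PCA Memorizes Its Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Quan, Suykens and Patrinos recently kernelized least absolute deviation PCA through difference-of-convex (DC) duality, and they extract features from a minimizer of the dual. We ask whether this minimizer exists, and what the method computes when it does not. The dual is unattained exactly when every optimal subspace passes through a training sample. For every positive definite kernel matrix, we prove a spectral bound on the number of directions of an optimal subspace that are not supplied by samples. In particular, if the condition number is below 2, robust kernel PCA is exactly Nyström subset selection, for any number of components. The same holds for normalized nonnegative kernel matrices with largest eigenvalue below 2. Both constants are optimal. Lastly, for one component we locate the exact memorization threshold in the spiked covariance model. For a spike of strength $\beta>2$, robust PCA needs $\beta-1$ times as many samples as PCA to correlate with the signal.

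## 1 Introduction

A standard way to protect principal component analysis (PCA) against outliers is to minimize the sum of the distances from the samples to a subspace, without squaring them [7, 11]. Quan, Suykens and Patrinos [16], extending the one-component case of [3], derived a DC dual of this problem that involves only the kernel matrix. Given a dual minimizer, their out-of-sample theorem produces the features of a new point.

Passing to a kernel changes the geometry of the problem. Robust subspace recovery is usually studied with many samples on or near a common subspace. Under a strictly positive definite kernel, distinct samples are instead linearly independent. Since the distance has a kink at zero, it may then be cheaper to spend a direction on fitting one sample exactly than on fitting all samples slightly better.

This leads to our question: *how many of the directions of robust kernel PCA are merely training samples?* The answer also determines whether the dual minimizer assumed in [16] exists.

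**Contributions.** We prove three results about global minimizers.

1. For every positive definite kernel matrix, we bound the number of directions not supplied by samples in terms of the normalized inverse kernel matrix. The bound does not depend on the number of requested components, and its constant is optimal.
2. We show that under generalized diagonal dominance every optimal subspace is spanned by samples. The threshold is sharp for all $N$ samples and $s\le N-2$ components.
3. In the spiked covariance model, we find the exact sampling ratio below which the robust principal direction equals a sample direction.

**Related work.** It is classical that an optimal *hyperplane* can be chosen to be spanned by samples [17]. This fails in higher codimension, where we know of two exact results. Clarkson and Woodruff [6] observed that the optimal subspaces for orthonormal samples are spanned by samples, and used this to prove NP-hardness. Tsakiris and Xu [18] proved that for three unit vectors spanning lines with pairwise angles above $60^\circ$, every optimal line is one of the three. They also found the transition at $60^\circ$ in the equiangular case. Theorem 3.4 extends the first two statements to arbitrary numbers of samples and components and to arbitrary weights.

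Neumayer, Nimmer, Setzer and Steidl [13, 14] call subspaces through samples *anchor points*. They study local optimality and the behavior of algorithms at such points, whereas we ask when every global minimizer must be one. Our first proof starts from the majorization behind iteratively reweighted least squares [7, 12, 14] and uses the remainder that is normally discarded.

The spiked model is well understood for ordinary PCA [1, 2, 4, 15]. Our analysis separates a few large coordinates from a delocalized remainder, a familiar device in random optimization (see, e.g., [5]). We are not aware of an earlier threshold for the least absolute deviation estimator in this model.

## 2 Preliminaries

### 2.1 Notation

The samples $x_1,\dots,x_N\in\mathbb R^d$ are nonzero and form the rows of $X$. We write $\hat x_i=x_i/\|x_i\|$. The kernel matrix $K=XX^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For a matrix $A$ with positive diagonal, let $\operatorname{cor}(A)_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$, and put $\hat K=\operatorname{cor}(K)$. The entrywise absolute value is $|A|$, the nuclear norm is $\|A\|_{S_1}$, and $P_L$ is the orthogonal projector onto $L$.

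For $1\le s\le\operatorname{rank}(X)$, robust PCA is the problem
$$
\operatorname*{minimize}_{\dim L=s}\; f(L):=\sum_{i=1}^N r_i(L),\qquad r_i(L):=\|x_i-P_Lx_i\|. \tag{P}
$$
*Optimal* always means globally optimal. Optimal subspaces lie in the span of the samples (Lemma B.1), so infinite-dimensional feature spaces are covered as well. Rescaling a sample amounts to weighting its term in $f$.

**Definition 2.1.** The **free dimension** of $L$ is $k(L)=\dim L-\dim\operatorname{span}\{x_i: x_i\in L\}$. If $k(L)=0$, we call $L$ a **Nyström subspace**.

If the samples indexed by $S$ form a basis of $L$, the features of a new point $\tilde x$ are $K_{SS}^{-1/2}X_S\tilde x$, up to rotation. These are the Nyström features with landmarks $S$ [19].

### 2.2 The DC dual

The dual of (P) in [16, Prop. 4.1] is
$$
\operatorname*{minimize}_{H\in\mathbb R^{N\times s}}\;\sum_{i=1}^N\|x_i\|\sqrt{1+\|h_i\|^2}-\|X^\top H\|_{S_1}, \tag{D}
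$$
where the $h_i$ are the rows of $H$. The following elementary observation links it to our question.

**Proposition 2.2 (Dual attainment).** *Problem (D) has a minimizer if and only if some optimal subspace of (P) contains no sample.*

When there is no minimizer, every minimizing sequence of (D) is unbounded, and the hypothesis of the out-of-sample theorem [16, Thm. 3.8] cannot be met.

## 3 Memorization for a given kernel matrix

### 3.1 A bound on the free dimension

Our main result applies to any linearly independent samples.

**Theorem 3.1 (Free dimension bound).** *Let $K\succ0$, and let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $\operatorname{cor}(K^{-1})$. For every $s$, the free dimension $k$ of every optimal subspace satisfies*
$$
\mu_1+\dots+\mu_k\le \frac k2 .
$$
*In particular, if $\mu_1>1/2$, then every optimal subspace is a Nyström subspace. If $\mu_1+\dots+\mu_s>s/2$, then (D) has no minimizer.*

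The average of $\mu_1,\dots,\mu_k$ is nondecreasing in $k$. The kernel matrix therefore fixes a number $k^\star$ such that an optimal subspace contains at least $s-k^\star$ samples, whatever $s$ is. Reweighting the samples does not change $k^\star$, since it does not change $\operatorname{cor}(K^{-1})$.

**Corollary 3.2.** *Let $K\succ0$. The free dimension $k$ of every optimal subspace satisfies $\sum_{i\le k}\lambda_N/\lambda_i\le k/2$. Hence, if $\lambda_{m+1}\le\kappa\lambda_N$ with $\kappa<2$, then*
$$
k\le\frac{2m}{2-\kappa}.
$$
*If $\lambda_1<2\lambda_N$, every optimal subspace is a Nyström subspace. In these statements the eigenvalues may be replaced by those of $DKD$, for any positive diagonal $D$.*

The bound does not depend on how large the first $m$ eigenvalues are. This makes it applicable to kernel matrices that are close to a low-rank matrix plus a multiple of the identity.

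**Remark 3.3 (Gaussian kernels in high dimension).** Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^n$, with $N/n$ converging to a limit in $(1,\infty)$. Let $K_{ij}=\exp(-c\|\xi_i-\xi_j\|^2/(2n))$ for fixed $c>0$. A diagonal rescaling turns $K$ into $[\exp(c\langle\xi_i,\xi_j\rangle/n)]$. By [8, Thm. 2.1], the spectral distance from this matrix to
$$
\Big(1+\frac{c^2}{2n}\Big)\mathbf 1\mathbf 1^\top+\frac cn[\langle\xi_i,\xi_j\rangle]+(e^c-1-c)I
$$
tends to zero in probability. Corollary 3.2 thus applies with $m=n+1$ and $\kappa=1+o(1)$. With probability tending to one, simultaneously for all $s$, every optimal subspace contains at least $s-(2+o(1))n$ samples.

### 3.2 Diagonally dominant kernel matrices

A second criterion involves $K$ itself rather than its inverse.

**Theorem 3.4 (Diagonal dominance).** *If $\lambda_{\max}(|\hat K|)<2$, then for every $s$, every optimal subspace is a Nyström subspace. For $s=1$, it suffices that $\lambda_{\max}(\hat K)<2$.*

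The first condition says that $DKD$ is strictly diagonally dominant for some positive diagonal $D$. For Gaussian and Laplace kernels it reads simply $\lambda_1<2$. It also holds whenever $|\hat K_{ij}|<1/(N-1)$ for all $i\ne j$, which for $N=3$ is the $60^\circ$ condition of [18].

The proof rests on an inequality for the average effect of exchanging one direction of a subspace for a sample.

**Proposition 3.5 (Exchange inequality).** *Let $L$ be a subspace containing no sample, and let $\zeta_i=\|P_Lx_i\|$. For $\zeta_j\ne0$, put $L_j=(L\cap x_j^\perp)+\mathbb Rx_j$, which has the same dimension as $L$. Then*
$$
\sum_{j:\,\zeta_j\neq0}\frac{\zeta_j^2}{r_j(L)}\big(f(L_j)-f(L)\big)\le\frac12\,\zeta^\top\big(|\hat K|-2I\big)\zeta .
$$
*If $L=\mathbb Rw$ with $\|w\|=1$, the inequality also holds with $\zeta=Xw$ and with $\hat K$ in place of $|\hat K|$.*

### 3.3 Sharpness

The constants $1/2$ and $2$ above cannot be improved.

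**Proposition 3.6.** *Let $2<\lambda<3$ and $s\ge1$.*

1. *For every $N\ge s+2$, there is an entrywise nonnegative $K\succ0$ with $\lambda_{\max}(\hat K)=\lambda$ for which no Nyström subspace is optimal.*
2. *There is a sequence of matrices $K\succ0$ with $\mu_1=\dots=\mu_s\to1/\lambda$ and $\lambda_1/\lambda_N\to\lambda$ whose optimal subspaces contain no sample.*

**Remark 3.7 (Other losses).** The conclusions about optimal subspaces in Theorems 3.1 and 3.4 also hold for $\sum_i\varphi(r_i(L))$, where $\varphi$ is continuous, concave and strictly increasing on $[0,\infty)$. Indeed, the proof of Lemma B.1 is unchanged and reduces matters to a minimizer containing no sample. By concavity, that subspace also solves (P) with positive weights given by supergradients of $\varphi$. The hypotheses of both theorems are invariant under weighting.

## 4 The spiked covariance model

We now show that memorization has a statistical cost, even without outliers. Let the samples be independent with
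$$
x_i\sim\mathcal N\big(0,(I+\beta vv^\top)/d\big),\qquad \|v\|=1,\qquad N/d\to\alpha\in(0,\infty),
$$
where $\beta\ge0$ is fixed and $d\to\infty$. The leading principal direction has nonvanishing correlation with $v$ exactly when $\alpha\beta^2>1$ [4, 15]. Define
$$
\alpha_c(\beta)=\begin{cases}1/4,&\beta\le2,\\ (\beta-1)/\beta^2,&\beta>2.\end{cases}
$$

**Theorem 4.1 (Memorization threshold).** *Let $s=1$, and let the unit vector $w$ span an optimal line. All limits below are in probability.*

1. *If $\alpha<\alpha_c(\beta)$, then with probability tending to one every optimal line is spanned by a sample. In particular, $\langle w,v\rangle\to0$.*
2. *If $\alpha>\alpha_c(\beta)$, then $\max_i|\langle w,\hat x_i\rangle|\to0$ and $\|Xw\|^2/\lambda_1\to1$. If moreover $\alpha\beta^2>1$, then*
$$
\langle w,v\rangle^2\to\frac{\alpha\beta^2-1}{\alpha\beta^2+\beta}.
$$

By Proposition 2.2, $\alpha_c(\beta)$ is also the threshold for solvability of (D). For $\beta>2$ and $1<\alpha\beta^2<\beta-1$, ordinary PCA correlates with the signal while robust PCA returns a single observation. At the threshold, the squared overlap jumps from $0$ to $(\beta-2)/(2\beta-1)$.

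The threshold comes from comparing two gains, measured relative to $\sum_i\|x_i\|$. The principal direction gains about $\lambda_1/2$. A sample direction gains about $1$ from that sample and $\alpha/2$ from the others. The proof shows that no intermediate direction does asymptotically better than both.

**Remark 4.2.** For $\beta=0$ and $\alpha<1$, each $1/(K^{-1})_{jj}$ has the law of $\chi^2_{d-N+1}/d$, and these variables converge uniformly to $1-\alpha$. Hence $\mu_1\ge(1-\alpha)/(1+\sqrt\alpha)^2-o(1)$. For $\alpha<1/9$, Theorem 3.1 therefore shows that, with probability tending to one, all optimal subspaces are Nyström subspaces for all $s$ and all positive weights simultaneously.

## 5 Limitations

Our results concern global minimizers, and a local algorithm may converge elsewhere. Theorem 3.1 requires $K\succ0$. It therefore does not cover mean-centered features or the rank-deficient kernel matrices in the MNIST experiments of [16], and it can be weak when $\operatorname{cor}(K^{-1})$ has many small eigenvalues. The exact threshold in Theorem 4.1 is proved for one component only.

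Implementations often replace $r_i$ by $\sqrt{r_i^2+\varepsilon^2}$, in which case exact memorization need not occur. This changes $f$ by at most $N\varepsilon$, so our conclusions apply to every cluster point of the smoothed minimizers as $\varepsilon\to0$.

## 6 Conclusion and future outlook

For linearly independent samples, the kernel matrix limits how many directions robust PCA can learn, and all remaining directions are training samples. Once a sample is forced into every optimal subspace, the DC dual has no solution. Under either of two sharp spectral conditions the method is exactly Nyström subset selection, and in the spiked model memorization delays the recovery of the signal.

Two questions remain. Is the free dimension bounded by the number of $\mu_i$ that are at most $1/2$? What is the memorization threshold for Gaussian samples when $s$ grows in proportion to $N$?

## References

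[1] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[2] J. Baik, J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 2006.

[3] A. Beck, M. Teboulle. Dual randomized coordinate descent method for solving a class of nonconvex problems. *SIAM J. Optim.*, 2021.

[4] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[5] W.-K. Chen, A. Sen. On $\ell_p$-Gaussian–Grothendieck problem. *Int. Math. Res. Not.*, 2023.

[6] K. L. Clarkson, D. P. Woodruff. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015. arXiv:1510.06073.

[7] C. Ding, D. Zhou, X. He, H. Zha. $R_1$-PCA: rotational invariant $L_1$-norm principal component analysis for robust subspace factorization. *ICML*, 2006.

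[8] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[10] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[11] G. Lerman, T. Maunu. An overview of robust subspace recovery. *Proc. IEEE*, 2018.

[12] G. Lerman, T. Maunu. Fast, robust and non-convex subspace recovery. arXiv:1406.6145.

[13] S. Neumayer, M. Nimmer, S. Setzer, G. Steidl. On the robust PCA and Weiszfeld's algorithm. arXiv:1902.04292.

[14] S. Neumayer, M. Nimmer, S. Setzer, G. Steidl. On the rotational invariant $L_1$-norm PCA. arXiv:1902.03840.

[15] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.

[16] J. Quan, J. Suykens, P. Patrinos. Rethinking PCA through duality. *NeurIPS*, 2025.

[17] H. Späth, G. A. Watson. On orthogonal linear $\ell_1$ approximation. *Numer. Math.*, 1987.

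[18] M. C. Tsakiris, S. Xu. The Fermat–Torricelli problem in the projective plane. arXiv:2109.10216.

[19] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2000.

## A Facts from matrix analysis and probability

**Fact A.1 (Ky Fan, [10]).** Let $A$ be symmetric and $\dim L=k$. Then $\operatorname{tr}(AP_L)$ is at least the sum of the $k$ smallest eigenvalues of $A$. If $L$ maximizes $\operatorname{tr}(AP_L)$ among $k$-dimensional subspaces, then $L$ is invariant under $A$.

**Fact A.2 (Gaussian comparison [9] and concentration).** Let $G\in\mathbb R^{n\times d}$ and $g\in\mathbb R^d$ have independent standard Gaussian entries. For a nonempty closed subset $B$ of the unit sphere and $t>0$,
$$
\mathbb P\Big(\max_{y\in B}\|Gy\|>\sqrt n+\mathbb E\max_{y\in B}\langle g,y\rangle+t\Big)\le e^{-t^2/2}.
$$

**Fact A.3 (Spiked model, [2, 4, 15]).** In the model of Section 4, $\lambda_1\to\lambda_*$ in probability, where
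$$
\lambda_*=\begin{cases}(1+\sqrt\alpha)^2,&\alpha\beta^2\le1,\\(1+\beta)(\alpha+1/\beta),&\alpha\beta^2>1.\end{cases}
$$
In the second case $\lambda_2\to(1+\sqrt\alpha)^2<\lambda_*$, and the leading unit eigenvector $v_1$ of $X^\top X$ satisfies $\langle v_1,v\rangle^2\to(\alpha\beta^2-1)/(\alpha\beta^2+\beta)$.

## B Proofs

### B.1 Removing the memorized samples

**Lemma B.1.** *Let $L$ be optimal and let $V$ be the span of the samples.*

1. *$L\subseteq V$.*
2. *Suppose that $K\succ0$ and $k=k(L)\ge1$. Let $S=\{i:x_i\in L\}$ and $U=\operatorname{span}\{x_i:i\in S\}$. Then $L\cap U^\perp$ is an optimal $k$-dimensional subspace for the samples $x_i'=x_i-P_Ux_i$, $i\notin S$, and it contains none of them. Their kernel matrix is the Schur complement $K/S$, whose inverse is a principal submatrix of $K^{-1}$.*

*Proof.* We have $\|x_i-P_VP_Lx_i\|\le\|x_i-P_Lx_i\|$, strictly unless $P_Lx_i\in V$. Since $\dim P_VL\le s$, optimality forces $P_Lx_i\in V$ for all $i$, so $f(L)=f(L\cap V)$. If $\dim(L\cap V)<s$, adjoining a sample outside $L\cap V$ would strictly decrease $f$. This proves the first claim.

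For the second, every subspace $M\subseteq U^\perp$ satisfies $\operatorname{dist}(x_i,U+M)=\operatorname{dist}(x_i',M)$ for $i\notin S$. The statements about $K/S$ are the usual projection and block inversion formulas. ∎

### B.2 Proof of Proposition 2.2

By the variational formula for the nuclear norm, the objective of (D) equals
$$
\min_{W^\top W=I_s}\ \sum_i\Big(\|x_i\|\sqrt{1+\|h_i\|^2}-\langle W^\top x_i,h_i\rangle\Big).
$$
Fix $W$, and let $r_i$ be the distance from $x_i$ to its range. The vector $(r_i,W^\top x_i)$ has norm $\|x_i\|$. Cauchy–Schwarz with $(1,h_i)$ shows that the $i$th summand is at least $r_i$, with equality exactly when $r_i>0$ and $h_i=W^\top x_i/r_i$. If $r_i=0$, the summand tends to zero along $h_i=tW^\top x_i$ as $t\to\infty$.

The infimum of (D) is therefore $\min f$, and it is attained exactly when some optimal subspace has all $r_i>0$. ∎

### B.3 Proof of Theorem 3.1

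Assume $k\ge1$ and apply Lemma B.1. The matrix $\operatorname{cor}((K/S)^{-1})$ is a principal submatrix of $\operatorname{cor}(K^{-1})$. By interlacing, its $i$th smallest eigenvalue is at least $\mu_i$. We may thus assume that the samples form a basis of $\mathbb R^N$, that $\dim L=k$, and that all $r_i=r_i(L)$ are positive.

*Step 1: reweighting.* Put $z_i=x_i/\sqrt{r_i}$ and $C=\sum_iz_iz_i^\top\succ0$. For any $k$-dimensional $L'$ with residuals $r_i'$, expanding the squares gives
$$
0\le2\big(f(L')-f(L)\big)=\operatorname{tr}\big(C(P_L-P_{L'})\big)-\sum_i\frac{(r_i'-r_i)^2}{r_i}.
$$
Hence $L$ maximizes $\operatorname{tr}(CP_L)$, and $P_L$ commutes with $C$ by Fact A.1. Keeping one term of the last sum also gives
$$
x_j\in L'\quad\Longrightarrow\quad\operatorname{tr}\big(C(P_L-P_{L'})\big)\ge r_j. \tag{1}
$$

Let $y_j=C^{-1}z_j$. These vectors form the dual basis, so $\langle y_j,z_i\rangle=\delta_{ij}$. Their normalizations $\hat y_j$ have Gram matrix $\operatorname{cor}(K^{-1})$. Put $\theta_j=\langle P_Ly_j,z_j\rangle$, so that $\sum_j\theta_j=\operatorname{tr}P_L=k$. We claim that
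$$
\|P_L\hat y_j\|^2\le\theta_j/2. \tag{2}
$$
Summing (2) over $j$ and applying Fact A.1 to $\sum_j\hat y_j\hat y_j^\top$, whose eigenvalues are the $\mu_i$, proves the bound.

*Step 2: proof of (2).* Fix $j$, and write $g=P_Ly_j$ and $\theta=\theta_j$. Then $Cg=P_Lz_j$ and $\theta=g^\top Cg$. We may assume $g\ne0$, since otherwise (2) is trivial. Write $z_j=Cg+\rho u$, where $u\perp L$ is a unit vector and $\rho=\sqrt{r_j}$. Then $y_j=g+\rho C^{-1}u$, and $\langle y_j,z_j\rangle=1$ gives $1-\theta=\rho^2u^\top C^{-1}u>0$. Consequently,
$$
\ell:=u^\top Cu\ge\frac1{u^\top C^{-1}u}=\frac{\rho^2}{1-\theta},\qquad \|y_j-g\|\ge\langle y_j-g,u\rangle=\frac{1-\theta}{\rho}. \tag{3}
$$

The vector $n=\rho g-\theta u$ is orthogonal to $z_j$. Thus $L'=(L+\mathbb Ru)\cap n^\perp$ has dimension $k$ and contains $x_j$. Its projector is $P_L+uu^\top-nn^\top/\|n\|^2$, so (1) becomes
$$
\frac{\rho^2\theta+\theta^2\ell}{\rho^2\|g\|^2+\theta^2}-\ell\ge\rho^2 .
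$$
Rearranging and using (3),
$$
\|g\|^2\le\frac{\theta(1-\theta)}{\ell+\rho^2}\le\frac{\theta}{2-\theta}\cdot\frac{(1-\theta)^2}{\rho^2}\le\frac{\theta}{2-\theta}\big(\|y_j\|^2-\|g\|^2\big).
$$
Hence $2\|g\|^2\le\theta\|y_j\|^2$, which is (2).

The last two assertions of the theorem follow from the bound and Proposition 2.2. ∎

### B.4 Proof of Corollary 3.2

Write $\operatorname{cor}(K^{-1})=\Delta K^{-1}\Delta$, where $\Delta$ is diagonal and $\Delta_{jj}^2=1/(K^{-1})_{jj}\ge\lambda_N$. This matrix has the same spectrum as $K^{-1/2}\Delta^2K^{-1/2}\succeq\lambda_NK^{-1}$. Therefore $\mu_i\ge\lambda_N/\lambda_i$, and Theorem 3.1 gives the first claim.

If $\lambda_{m+1}\le\kappa\lambda_N$, it follows that $(k-m)/\kappa\le k/2$. This is the second claim, and $m=0$ gives the third. Finally, replacing $K$ by $DKD$ leaves the $\mu_i$ unchanged. ∎

### B.5 Proof of Proposition 3.5

Put $p_i=\|P_L\hat x_i\|$, $q_i=\sqrt{1-p_i^2}>0$ and $b_i=\|x_i\|/q_i$. Split $\hat K=A+B$, where $A$ and $B$ are the Gram matrices of the vectors $P_L\hat x_i$ and $\hat x_i-P_L\hat x_i$. For $p_j>0$, the distance $d_{ij}$ from $\hat x_i$ to $L_j$ satisfies
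$$
d_{ij}^2=q_i^2+A_{ij}^2/p_j^2-\hat K_{ij}^2.
$$
Let $T_{ij}=p_j^2q_i(d_{ij}-q_i)$, with $T_{ij}=0$ if $p_j=0$. The left-hand side of the proposition is $\sum_{i,j}b_ib_jT_{ij}$.

*Step 1: a two-point inequality.* We show that for $i\ne j$,
$$
T_{ij}+T_{ji}\le-A_{ij}B_{ij}+p_ip_jq_iq_j|\hat K_{ij}|. \tag{4}
$$
If $p_ip_j=0$, the right-hand side vanishes and both terms on the left are nonpositive.

Otherwise, write $A_{ij}=p_ip_jt$ and $B_{ij}=q_iq_ju$ with $t,u\in[-1,1]$. Abbreviate
$$
\gamma=p_ip_jt,\qquad Q=q_iq_j,\qquad c=\hat K_{ij}=\gamma+Qu.
$$
We regard both sides of (4) as functions of $t\in[-1,1]$, with $p_i,p_j,u$ fixed. Since $p_j^2+q_j^2=1$,
$$
d_{ij}^2=q_i^2+p_i^2t^2-c^2=q_i^2(1-u^2)+(q_ip_ju-p_iq_jt)^2 .
$$
Thus $d_{ij}$, and likewise $d_{ji}$, is convex in $t$. The left-hand side of (4) is therefore convex, while the right-hand side is affine on each interval where $c$ has constant sign. It suffices to check (4) where $c=0$ and where $t=\pm1$.

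If $c=0$, then $q_i(d_{ij}-q_i)\le(d_{ij}^2-q_i^2)/2=p_i^2t^2/2$, and symmetrically for $d_{ji}$. So $T_{ij}+T_{ji}\le\gamma^2=-A_{ij}B_{ij}$.

If $t=\pm1$, then $d_{ij}=d_{ji}=\sqrt{1-c^2}$ and $\gamma^2=(1-q_i^2)(1-q_j^2)$. Expanding gives
$$
T_{ij}+T_{ji}=(1-Q)(q_i+q_j)\sqrt{1-c^2}-(1-Q^2-\gamma^2).
$$
Because $(q_i+q_j)^2+\gamma^2=(1+Q)^2$, Cauchy–Schwarz yields $(q_i+q_j)\sqrt{1-c^2}\le1+Q-\gamma c$. Therefore
$$
T_{ij}+T_{ji}\le\gamma^2-(1-Q)\gamma c=-A_{ij}B_{ij}+q_iq_jA_{ij}\hat K_{ij}, \tag{5}
$$
which implies (4).

*Step 2: summation.* For $i=j$, the right-hand side of (4) is zero and $T_{ii}=-p_i^2q_i^2$. Since $b_ip_iq_i=\zeta_i$, we obtain
$$
2\sum_{i,j}b_ib_jT_{ij}\le-\sum_{i,j}b_ib_jA_{ij}B_{ij}+\zeta^\top|\hat K|\zeta-2\|\zeta\|^2 .
$$
The entrywise product of $A$ and $B$ is positive semidefinite by the Schur product theorem, so the first term on the right is nonpositive. This proves the inequality.

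If $L=\mathbb Rw$, then $t=\pm1$ whenever $p_ip_j\neq0$, so (5) holds for all $i\neq j$. Summing (5) instead of (4), and using $b_ib_jq_iq_jA_{ij}=\langle x_i,w\rangle\langle x_j,w\rangle$, gives the signed version. ∎

### B.6 Proof of Theorem 3.4

Let $M(K)$ have diagonal entries $K_{ii}$ and off-diagonal entries $-|K_{ij}|$. The condition $\lambda_{\max}(|\hat K|)<2$ is equivalent to $M(K)\succ0$. It implies $K\succ0$, since $z^\top Kz\ge|z|^\top M(K)|z|$.

We recall the classical argument that this condition passes to Schur complements. When one index $j$ is eliminated, $M(K/j)$ and $M(K)/j$ have the same diagonal, and the triangle inequality gives $M(K/j)\ge M(K)/j$ entrywise. For $z\ne0$,
$$
z^\top M(K/j)z\ge|z|^\top M(K/j)|z|\ge|z|^\top\big(M(K)/j\big)|z|>0.
$$
Iterating covers any set of eliminated indices.

Suppose now that an optimal subspace has positive free dimension. By Lemma B.1 and the preceding paragraph, we may assume that it contains no sample. It lies in the span of the samples, so $\zeta\ne0$. The right-hand side in Proposition 3.5 is then negative, and some $L_j$ has strictly smaller cost. This is a contradiction.

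For $s=1$, apply the signed inequality directly to an optimal line containing no sample. ∎

### B.7 Proof of Proposition 3.6

For $n\ge3$, call a *block* a set of $n$ unit vectors with pairwise inner products $\eta=(\lambda-1)/(n-1)\in(0,1)$. Its Gram matrix has eigenvalues $\lambda$ and $1-\eta$, the latter with multiplicity $n-1$. The case $n=3$ is the equiangular configuration of [18].

*Part 1.* Take one block with $n=N-s+1$. Add $s-1$ mutually orthogonal samples of length $n$, orthogonal to the block. A Nyström subspace omitting a long sample costs at least $n$. Every other Nyström subspace costs
$$
(n-1)\sqrt{1-\eta^2}=\sqrt{(n-\lambda)(n+\lambda-2)}.
$$
The span of the long samples and the mean of the block costs $\sqrt{(n-\lambda)n}$, which is smaller than both.

*Part 2.* Take $s$ mutually orthogonal blocks and let $n\to\infty$. The diagonal entries of $K^{-1}$ all equal $\frac1{n\lambda}+\frac{n-1}{n(1-\eta)}\to1$, which gives the spectral assertions.

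Realize the samples as $x_i=\sqrt\eta\,u_{b(i)}+\sqrt{1-\eta}\,e_i$, where $b(i)$ is the block of $i$ and the $u_b,e_i$ are orthonormal. With $p_i=\|P_Lx_i\|$,
$$
N-f(L)=\sum_i\frac{p_i^2}{1+r_i(L)} .
$$
For the leading principal subspace, this is at least $s\lambda/2$.

Now let $L$ contain a sample. Fix $\varepsilon\in(0,1)$ and put $T=\{i:p_i^2>\varepsilon\}$, so that $|T|\le s\lambda/\varepsilon$. Let $\Pi$ project onto $\operatorname{span}\{e_i:i\in T\}$, and let $t=\operatorname{tr}(\Pi P_L)$. Since $\eta\to0$, we have $1\le\sum_{i\in T}p_i^2=t+o(1)$. Moreover, $\sum_{i\notin T}x_ix_i^\top\preceq\lambda(I-\Pi)$, and $r_i(L)\ge1-\varepsilon$ for $i\notin T$. Hence
$$
N-f(L)\le t+\frac{\lambda(s-t)}{2-\varepsilon}+o(1)\le1+\frac{\lambda(s-1)}{2-\varepsilon}+o(1),
$$
uniformly in $L$. For small $\varepsilon$ and large $n$, this is below $s\lambda/2$, so $L$ is not optimal. ∎

### B.8 Proof of Theorem 4.1

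Put $a=1+\alpha/2$ and $b=\lambda_*/2$. By Fact A.3, $2(b-a)$ equals $2\sqrt\alpha-1$ if $\alpha\beta^2\le1$, and $\alpha\beta+1/\beta-1$ otherwise. It follows that $b-a$ has the sign of $\alpha-\alpha_c(\beta)$.

*Step 1: uniform estimates.* Let $X_{-T}$ be $X$ with the rows in $T$ removed, and let $E_T=\operatorname{span}(\{v\}\cup\{x_i:i\in T\})$. Gaussian and chi-squared tail bounds with a union bound give, in probability,
$$
\max_{i,j}|K_{ij}-\delta_{ij}|\to0,\qquad\max_i|\langle x_i,v\rangle|\to0,\qquad\max_j\big|\|X_{-j}\hat x_j\|^2-\alpha\big|\to0. \tag{6}
$$
For the last limit, note that conditionally on $x_j$, the squared norm has the law of $(1+\beta\langle\hat x_j,v\rangle^2)\chi^2_{N-1}/d$.

We also claim that for each fixed $m$, uniformly over $|T|\le m$ and unit vectors $w$,
$$
\|X_{-T}w\|\le\sqrt{\alpha(1+\beta\langle w,v\rangle^2)}+\operatorname{dist}(w,E_T)+o(1) \tag{7}
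$$
in probability. To see this, condition on the samples in $T$, and write $X_{-T}=G\Sigma^{1/2}/\sqrt d$ with $\Sigma=I+\beta vv^\top$. For the set $B$ of unit vectors within distance $t$ of $E_T$, the expectation in Fact A.2 is at most $\sqrt{m+1}+t\sqrt d$. Apply that fact with deviation $\varepsilon\sqrt d$. Take a union bound over $t=\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon$ and over the at most $(N+1)^m$ sets $T$. With probability tending to one,
$$
\|Gy\|/\sqrt d\le(\sqrt\alpha+3\varepsilon)\|y\|+\operatorname{dist}(y,E_T)
$$
for all these $T$ and all $y$. Taking $y=\Sigma^{1/2}w\in w+\mathbb Rv$ proves (7).

By the subsequence criterion for convergence in probability, we may now treat (6), (7) and Fact A.3 as deterministic limits. The rest of the proof applies to any sequence of optimal $w$.

*Step 2: the two competing gains.* Write $c_i=\langle x_i,w\rangle$ and $r_i=r_i(\mathbb Rw)$. An optimal $w$ maximizes
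$$
\Phi(w)=\sum_i(\|x_i\|-r_i)=\sum_i\frac{c_i^2}{\|x_i\|+r_i}.
$$
Comparison with $\hat x_1$ and with the leading principal direction gives $\Phi(w)\ge\max\{a,b\}-o(1)$.

Pass to any subsequence along which $\min_ir_i\to\sigma\in[0,1]$. Fix $\varepsilon\in(0,1)$ and let $T=\{i:c_i^2>\varepsilon\}$. Its size is at most $\lambda_1/\varepsilon$, hence bounded. By (6), the vectors $v$ and $x_i$, $i\in T$, are asymptotically orthonormal. Along a further subsequence there are thus $\tau,\omega\in[0,1]$ with
$$
\sum_{i\in T}c_i^2\to1-\tau^2,\qquad\langle w,v\rangle^2\to\omega\tau^2,\qquad\operatorname{dist}(w,E_T)^2\to(1-\omega)\tau^2 .
$$
For small $\varepsilon$ we have $\tau\le\sigma$. This is trivial if $\sigma=1$, and otherwise $T$ eventually contains the sample nearest to $\mathbb Rw$.

By (7), $\limsup\|X_{-T}w\|\le h(\tau)$, where
$$
h(t)=\sqrt{\alpha(1+\beta\omega t^2)}+t\sqrt{1-\omega}.
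$$
We have $h(1)^2\le\lambda_*$. Indeed, if $\alpha\beta^2\le1$, then $h(1)\le\sqrt\alpha(1+\beta\omega/2)+1-\omega/2\le1+\sqrt\alpha$. Otherwise, Cauchy–Schwarz gives $h(1)^2\le(\alpha+1/\beta)(1+\beta)$.

Since $h$ is nonnegative and convex, so is $h^2$. Therefore $h(\tau)^2\le(1-\tau)\alpha+\tau\lambda_*$. Splitting $\Phi$ over $T$ and its complement now gives
$$
\max\{a,b\}\le\frac{1-\tau^2}{1+\sigma}+\frac{(1-\tau)\alpha+\tau\lambda_*}{2-\varepsilon}.
$$
Let $\varepsilon\to0$ and take a cluster point $\tau\le\sigma$ of the corresponding values. Then
$$
\max\{a,b\}\le\frac{1-\tau^2}{1+\sigma}+(1-\tau)\frac\alpha2+\tau b\le(1-\tau)a+\tau b. \tag{8}
$$

*Step 3: above the threshold.* If $b>a$, then (8) forces $\tau=1$, and hence $\sigma=1$. The subsequence was arbitrary, so $\max_i|c_i|\to0$. Consequently $\Phi(w)=(\frac12+o(1))\|Xw\|^2$, and $\|Xw\|^2\to\lambda_*$. If $\alpha\beta^2>1$, the spectral gap in Fact A.3 gives $|\langle w,v_1\rangle|\to1$. This proves part 2.

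*Step 4: below the threshold.* If $a>b$, then (8) forces $\tau=0$, and its first inequality then forces $\sigma=0$. After a change of sign, we can therefore write
$$
w=\sqrt{1-t^2}\,\hat x_j+tu,\qquad u\perp x_j,\quad\|u\|=1,\quad 0\le t\to0,
$$
where $j$ may depend on $d$. It remains to show that $t=0$ eventually.

Let $\chi=\langle X_{-j}\hat x_j,X_{-j}u\rangle$. For fixed $\delta\in(0,1)$, apply (7) with $T=\{j\}$ to $\sqrt{1-\delta^2}\,\hat x_j+\delta u$. Together with (6), this gives
$$
(1-\delta^2)\alpha+2\delta\sqrt{1-\delta^2}\,\chi\le\Big(\sqrt{\alpha(1+\beta\delta^2)}+\delta\Big)^2+o(1).
$$
Letting $d\to\infty$ and then $\delta\to0$ yields $\limsup\chi\le\sqrt\alpha$.

Finally,
$$
f(\mathbb Rw)-f(\mathbb Rx_j)=t\|x_j\|-\sum_{i\ne j}\frac{\langle x_i,w\rangle^2-\langle x_i,\hat x_j\rangle^2}{r_i(\mathbb Rw)+r_i(\mathbb Rx_j)}.
$$
The denominators tend to $2$ uniformly, by (6) and $t\to0$. The numerators sum to $2t\chi+O(t^2)$. Their absolute values sum to at most $\|X(w-\hat x_j)\|\,\|X(w+\hat x_j)\|=O(t)$. Thus
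$$
0\ge f(\mathbb Rw)-f(\mathbb Rx_j)\ge t\big(1-\sqrt\alpha-o(1)\big).
$$
Since $\alpha<\alpha_c(\beta)\le1/4$, this forces $t=0$ for large $d$. Then $\langle w,v\rangle\to0$ by (6), which proves part 1. ∎
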